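# Contract Scheduling with Sampled Advice: Robustness Determines Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns an algorithm that needs its deadline in advance into one that can be interrupted. Recent work uses a predicted distribution of the interruption time while keeping a worst-case guarantee $r$. We determine how many past interruptions are needed in place of this distribution.

Fix the numbers of problems and processors, let $r^*$ be the optimal acceleration ratio, and let $r=(1+\delta)r^*$ with $\delta$ bounded. Suppose that interruptions lie in $[1,U]$, with $U$ larger than a constant, and that solution quality is bounded, monotone and Lipschitz in the logarithm of the contract length. For small $\varepsilon$, we show that $\Theta((1+\sqrt\delta\ln U)/\varepsilon^2)$ samples are necessary and sufficient to come within $\varepsilon$ of the best $r$-robust bi-infinite schedule. The same dimension gives the optimal regret against adversarial interruptions. If robustness is required only from time 1 onwards, the dimension gains an additive term $\ln\ln U$. We also classify the performance of all $r^*$-robust bi-infinite schedules, and deduce their exact worst-case consistency under distributional and multiple advice for any numbers of problems and processors.

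## 1 Introduction

A planner or a diagnostic system must often answer at a moment that it does not choose. Many algorithms, on the other hand, are *contract* algorithms: they receive a time budget and produce nothing useful until it is spent. Russell and Zilberstein [1991] showed how to bridge this gap by running the algorithm repeatedly with growing budgets.

In the general form of the problem, $m$ identical processors run contracts for $n$ problem instances. Let $\ell(X,T)$ be the contract length that schedule $X$ has secured for every problem by time $T$. The *acceleration ratio* of $X$ is $\sup_T T/\ell(X,T)$. Its optimal value is

$$r^*=\frac nm\Big(\frac{n+m}{n}\Big)^{(n+m)/m}$$

[Bernstein et al., 2003; López-Ortiz et al., 2014]. For $n=m=1$ this is 4, which doubling attains.

### 1.1 Contract scheduling with predictions

A learning-augmented schedule should be *$r$-robust*, meaning that its acceleration ratio is at most $r$, and it should do better when a prediction is accurate. Angelopoulos and Kamali [2023] studied a single predicted time. Angelopoulos, Bienkowski, Dürr and Simon [2024] allowed the advice to be a distribution or a set of $k$ times. For $n=m=1$ and $r=4$, they obtained the optimal consistencies $4\ln2$ and $2^{2-1/k}$. They left open the case of several problems and processors, as well as the relation between average and worst-case performance over the $k$ times.

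These models take the distribution as given, whereas a running system has only a record of earlier interruptions. It is not clear how long that record must be. A schedule has infinitely many parameters, and its performance jumps at every completion time. Raising $r$ also has two opposite effects: the best admissible schedule improves, but it must be found in a larger family. This leads to our main question: *how much data does it take to compete with the best $r$-robust schedule?*

### 1.2 Contribution

We answer this question up to constant factors. Here and throughout, constants depend only on $n$, $m$ and a fixed upper bound $R$ on $r$. Let $r=(1+\delta)r^*$, let interruptions lie in $[1,U]$, and require robustness from some time $T_0\in[0,1]$ onwards. The case $T_0=0$ is the bi-infinite model of Angelopoulos et al. [2024]. Define

$$d=1+\sqrt\delta\,\ln U+\ln\Big(1+\frac{\ln U}{1+\ln(1/T_0)}\Big),\tag{1}$$

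where the last term is zero if $T_0=0$.

Our main result, Theorem 5, applies when $U$ exceeds a constant and solution quality is bounded, monotone and log-Lipschitz. After $N\ge d$ independent samples, the optimal worst-case loss relative to the best $r$-robust schedule is $\Theta(\sqrt{d/N})$. Against $N\geq d$ adversarial interruptions, the optimal regret is $\Theta(\sqrt{dN})$. Every schedule that our learner runs is itself $r$-robust. For $n=m=1$ and $T_0=0$, the lower bounds hold already for the linear profit $\ell(X,T)/T$ (Theorem 11).

In the bi-infinite model, optimal robustness is therefore exactly the threshold for learning without a bound on the interruption time. Above it, the amount of data grows with the square root of the robustness that is given up. The start-up convention matters as well. It does not affect $r^*$, but at $r=r^*$ it changes the dimension from $1$ to $\Theta(\ln\ln U)$.

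The proof rests on a description of all robust schedules, including those that are not cyclic. After normalization, their cumulative completion times are almost superharmonic for a random walk with steps $+n$ and $-m$. For $r=r^*$ and $T_0=0$, this leaves only $g=\gcd(n,m)$ free phases (Proposition 3). With $B=(1+m/n)^{g/m}$, the optimal consistencies under distributional and multiple advice are then $r^*\ln B/(B-1)$ and $r^*B^{-1/k}$. Moreover, one schedule attains the best possible guarantees for both the average and the maximum over the $k$ times (Theorem 4). This settles the two questions above at optimal robustness.

Our learning bounds concern data, and the online learner is not polynomial-time in general. With independent samples, however, it suffices to optimize once for the empirical distribution and then tune one scale factor (Corollary 7).

### 1.3 Other related work

Zilberstein et al. [2003] optimize contracts for a known distribution of the deadline. Angelopoulos and Simon [2025] compute robust strategies for online bidding from a given distribution, and Guo et al. [2026] study uniform and log-uniform interruptions for general $n$ and $m$. The closest work on learning is by Zaakour et al. [2026], who use past data to tune one smoothing parameter of a randomized schedule. Anand et al. [2021] learn point predictions for online search by regression. Learning from samples or past instances has also been studied for ski rental and other problems [Diakonikolas et al., 2021; Khodak et al., 2022]. We know of no earlier bound on learning the class of all $r$-robust schedules. For line search, it is known that optimal strategies with a first step are not unique [Angelopoulos et al., 2019].

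Our online learner follows the scheme that Han et al. [2020] introduced for first-price auctions: a tree of experts with a nearly dominant expert at each node. We also use adaptive dyadic subdivision in the manner of Birman and Solomyak [1967], the cycle lemma of Dvoretzky and Motzkin [1947], and the lower-bound method of Assouad [1983]. Our contribution is the description of the family of robust schedules that makes these tools give matching bounds.

## 2 Preliminaries

A contract consists of a problem, a processor and an interval $[s,t]$ with $0\le s<t$. Its length is $t-s$. A *schedule* is a countable set of contracts in which intervals on the same processor have disjoint interiors. We let $\ell(X,T)$ be the minimum, over all problems, of the longest length completed by time $T$. Multiplying all times by $\lambda>0$ gives a schedule $\lambda X$ with $\ell(\lambda X,T)=\lambda\ell(X,T/\lambda)$.

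Let $\mathcal X=\mathcal X(r,T_0)$ be the set of schedules with $T\le r\ell(X,T)$ for all positive $T\ge T_0$. It is closed under scaling by $\lambda\le1$. We assume $r^*\le r\le R$ and write

$$p=\frac n{n+m},\qquad b=p^{-1/m},\qquad g=\gcd(n,m),\qquad B=b^g,$$

so that $r^*=b^n/(1-p)$.

**Cyclic schedules.** Split the system into $g$ groups, each with $n'=n/g$ problems and $m'=m/g$ processors. Given an increasing unbounded sequence $(t_i)$, let every group run its $i$-th contract during $[t_{i-m'},t_i]$, on processor $i\bmod m'$ and for problem $i\bmod n'$. Once every problem has a completed contract, this schedule is $r$-robust provided that $t_{i+n'}\le r(t_i-t_{i-m'})$. For $t_i=\gamma B^ih(i)$, the condition reads

$$p\,h(i-m')+\frac{1-p}{1+\delta}\,h(i+n')\le h(i).\tag{2}$$

Taking $h\equiv1$ and $i\in\mathbb Z$ gives a schedule $X(\gamma)\in\mathcal X(r^*,0)$ with

$$\ell(X(\gamma),T)=\gamma B^{i+1}/r^*\qquad\text{for }\gamma B^i\le T<\gamma B^{i+1}.\tag{3}$$

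**Arbitrary schedules.** Fix $X\in\mathcal X$. Whenever the longest completed length of a problem increases, choose one contract that attains the new length, and call it a *record*. If $T_0>0$, keep for each problem only its last record completed by $T_0$ and the later ones. A record completed at time $t\ge T_0$ has length at least $t/r$, so records accumulate only at $0$ and $\infty$.

Number the records in order of completion, by $\mathbb Z$ if $T_0=0$ and by $1,2,\dots$ otherwise. Let $t_i$ and $x_i$ be the completion time and length of record $i$. Let $\ell_i$ be the length secured for every problem by the records up to $i$. Put

$$A_i=\sum_{j\le i:\ t_j>T_0}t_j,\qquad \sigma_i=r(A_i-A_{i-m})-A_{i+n}.$$

**Lemma 1.** *For all $i$ (all $i\ge n+m$ if $T_0>0$), the sum $A_i$ is finite, $\sigma_i\ge0$, and $t_{i+1}\le r\ell_i\le t_{i+1}+\sigma_i$.*

*Proof.* Let $j^+$ be the next record for the same problem as $j$. Robustness just before $t_{j^+}$ gives $t_{j^+}\le rx_j$. We claim that

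$$A_{i+n}\le\sum_{j\le i}t_{j^+}\le r\sum_{j\le i}x_j\le r(t_{i-m+1}+\dots+t_i).$$

The successors of the records up to $i$ comprise all records counted in $A_i$ and $n$ distinct later ones, which gives the first inequality. For the last, the records up to $i$ on one processor have total length at most the completion time of the last of them. This proves the first two assertions.

The last record $j\le i$ of any problem has $rx_j\ge t_{j^+}\ge t_{i+1}$, so $r\ell_i\ge t_{i+1}$. For the one with $j^+=i+1$, the difference $rx_j-t_{i+1}$ is one of the nonnegative terms in the slack of the middle inequality. Hence it is at most $\sigma_i$. ∎

The bound $t_{i+1}\le r\ell_i$ holds from $i=n$ onwards. For the indices covered by the lemma we obtain

$$t_{i+1}\le rt_i,\qquad t_i\le A_i\le A_{i+n}\le rm\,t_i,\qquad A_{i-m}\le(1-1/r)A_i.\tag{4}$$

Now set $h_i=A_i/b^i$ and $Ph_i=p\,h_{i-m}+(1-p)h_{i+n}$. The operator $P$ belongs to a random walk of mean zero. Substitution gives

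$$\frac{Ph_i-h_i}{h_i}=\frac{\delta A_{i+n}-\sigma_i}{rA_i}.$$

Define $\nu_i=\delta+|Ph_i-h_i|/h_i$. Since $A_{i+n}\le rA_i$, we have

$$Ph_i-h_i\le\delta h_i,\qquad \sigma_i\le rA_i\nu_i.\tag{5}$$

The next lemma shows that $h$ varies slowly and is close to harmonic.

**Lemma 2.** *Let $\Lambda\ge1$ with $\delta\Lambda^2\le1$, and let $J$ be an interval of $O(\Lambda)$ indices. If $T_0>0$, suppose that $\min J\ge 2n+4m+2$ and $\min J=\Omega(\Lambda)$. Then $h_i/h_j=O(1)$ for $i,j\in J$, and $\sum_{i\in J}\nu_i=O(1/\Lambda)$.*

*Proof.* Let $M_k=\min\{p(m+k),(1-p)(n-k)\}$ for $-m\le k\le n$, and $M_k=0$ otherwise. The nonzero second differences of $M$ are $p$, $-1$ and $1-p$, at $k=-m$, $0$ and $n$. Hence $H_i=\sum_kM_kh_{i+k}$ satisfies

$$H_{i+1}-2H_i+H_{i-1}=Ph_i-h_i.\tag{6}$$

Put $i_1=n+2m$ if $T_0>0$. Otherwise $i_1$ may be any integer. For $i\ge i_1$ we have $H_i=\Theta(h_i)$ by (4), and $h_i\le2H_i$ because $M_0\ge1/2$.

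Let $\rho_i=H_{i+1}/H_i$, and define $\lambda\ge1$ by $\lambda+1/\lambda=2+2\delta$, so that $\lambda=1+O(\sqrt\delta)$. By (5) and (6),

$$\rho_i\le\lambda+1/\lambda-1/\rho_{i-1}\qquad(i>i_1).$$

If some $\rho_j<1/\lambda$, every later step would decrease $\rho$ by at least $\rho_j+1/\rho_j-\lambda-1/\lambda>0$, contradicting positivity. In the other direction, $\rho_{i_1+1}\le\lambda+1$, and $\rho_{i-1}\le\lambda+1/k$ implies $\rho_i\le\lambda+1/(k+1)$. Therefore

$$1/\lambda\le\rho_i\le\lambda+1/(i-i_1).\tag{7}$$

If $T_0=0$, the last term disappears as $i_1\to-\infty$. In both cases $|\ln\rho_i|=O(1/\Lambda)$ on $J$ and at the preceding index. This proves the first claim.

For the second, let $z_i=(Ph_i-h_i)/H_i=\rho_i+1/\rho_{i-1}-2$. Then $\rho_i-\rho_{i-1}\le z_i\le2\delta$, so

$$\sum_{J}|z_i|\le4\delta|J|-\sum_Jz_i=O(1/\Lambda).$$

Also $\delta|J|=O(1/\Lambda)$, and the claim follows. ∎

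We can now extend the characterization of 4-robust schedules in [Angelopoulos et al., 2024] to all $n$ and $m$.

**Proposition 3.** *A schedule $X$ lies in $\mathcal X(r^*,0)$ if and only if there are $\gamma_1,\dots,\gamma_g>0$ with $\ell(X,T)=\min_j\ell(X(\gamma_j),T)$ for all $T>0$. Every choice of $\gamma_1,\dots,\gamma_g$ occurs.*

*Proof.* Such a schedule is $r^*$-robust by (3), and it is realized by giving group $j$ the phase $\gamma_j$.

Conversely, let $\delta=T_0=0$. By (7), $H$ is constant. Hence $h$ is bounded, $Ph=h$ and $\sigma\equiv0$. A bounded two-sided solution of this linear recurrence is a combination of sequences $z^i$ with $|z|=1$ and $pz^{-m}+(1-p)z^n=1$. These conditions force $z^m=z^n=1$, so $z^g=1$. Thus $h$ has period $g$, and $t_{i+g}=Bt_i$. Lemma 1 gives $\ell_i=t_{i+1}/r^*$. By (3), we may take $\gamma_j=t_j$. ∎

## 3 Distributional and multiple advice

Following Angelopoulos et al. [2024], the consistency of $X$ for a distribution $\mu$ of finite mean is $\mathbb E_{T\sim\mu}[T]/\mathbb E_{T\sim\mu}[\ell(X,T)]$. For predicted times $\tau_1,\dots,\tau_k$, let $c_1(X)\ge\dots\ge c_k(X)$ be the sorted ratios $\tau_i/\ell(X,\tau_i)$. The consistency for this advice is $c_1(X)$.

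**Theorem 4.** *Consider the schedules in $\mathcal X(r^*,0)$.*

*(a) For every $\mu$, some schedule has consistency at most $r^*\ln B/(B-1)$. For some $\mu$, no schedule does better.*

*(b) For any $k$ predicted times, some schedule has $c_j(X)\le r^*B^{-j/k}$ for all $j$ simultaneously. For some $k$ times, every schedule has $c_j(X)\ge r^*B^{-j/k}$ for all $j$.*

*Proof.* By Proposition 3, it suffices to consider the schedules $X(\gamma)$. By (3), the ratio at time $T$ is $r^*B^{-u}$, where $u\in(0,1]$ is congruent to $\log_B(\gamma/T)$ modulo 1.

(a) If $\log_B\gamma$ is uniform on $[0,1)$, then $u$ is uniform and the expected length at $T$ is $T(B-1)/(r^*\ln B)$. Integrating over $\mu$ shows that some $\gamma$ meets the bound. If $\mu$ has density $\kappa/T^2$ on $[1,B]$, then $\mathbb E[T]=\kappa\ln B$ and $\mathbb E[\ell(X(\gamma),T)]=\kappa(B-1)/r^*$ for every $\gamma$.

(b) List the points of the sets $\log_B\tau_j+\mathbb Z$, with multiplicity, as a nondecreasing sequence $(y_i)$. Then $y_{i+k}=y_i+1$. Choose $i$ to maximize $y_i-i/k$, and let $\gamma=B^{y_i}$. The values of $u$ at the predicted times are $y_i-y_{i-j}\ge j/k$ for $j=1,\dots,k$. Conversely, if $\tau_j=B^{j/k}$, the $j$-th smallest value of $u$ is at most $j/k$ for every $\gamma$. ∎

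Thus one schedule attains the best worst-case guarantee for every symmetric nondecreasing function of the $k$ ratios, including their maximum and their average.

## 4 Sampled advice

An *episode* is a pair $(T,Q)$. Here $T\in[1,U]$ is the interruption time, and $Q:[0,\infty)\to[0,1]$ gives solution quality as a function of contract length. We require that $Q$ be nondecreasing and *log-Lipschitz*:

$$Q(e^wx)\le Q(x)+w\qquad(w\ge0).$$

The payoff of $X$ is $f(X)=Q(\ell(X,T))$. Every nondecreasing concave $Q$ with values in $[0,1]$ qualifies, since $Q(x)\ge e^{-w}Q(e^wx)$. The choice $Q(x)=\min\{1,x/T\}$ gives the linear profit $\ell(X,T)/T$. The choice $Q(x)=\max\{0,1-T/(rx)\}$ also qualifies, and amounts to minimizing the average of $T/\ell(X,T)$.

We consider two settings, and allow the learner to randomize in both.

- **Samples.** The learner sees $N$ independent episodes from an unknown distribution and outputs $\hat X\in\mathcal X$. Its loss is $\sup_{X\in\mathcal X}F(X)-\mathbb E F(\hat X)$, where $F$ is the expected payoff on a fresh episode. Let $\mathcal E_N$ be the minimax loss.
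- **Online.** An adversary fixes $N$ episodes. In each round the learner runs a schedule in $\mathcal X$ and then sees the episode. Its regret is the supremum of the total payoff of a fixed $X\in\mathcal X$, minus its own expected total payoff. Let $\mathcal R_N$ be the minimax regret.

Running an online learner on the samples, and returning its schedule from a uniformly random round, shows that $\mathcal E_N\le\mathcal R_N/N$.

**Theorem 5.** *There is a constant $U_0$ such that, for all $r\in[r^*,R]$, $T_0\in[0,1]$, $U\ge U_0$ and $N\ge1$, both $\mathcal E_N$ and $\mathcal R_N/N$ are $\Theta(\min\{1,\sqrt{d/N}\})$, where $d$ is given by (1).*

We prove the upper bound for $\mathcal R_N$ and the lower bound for $\mathcal E_N$.

### 4.1 Covering the robust schedules

Two schedules can have almost equal completion times and very different payoffs. We therefore compare schedules after a small shift in time.

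**Lemma 6.** *For every $w\in(0,1]$, the set $\mathcal X$ has a partition into $\exp(O(d\,w^{-1/2}\ln(2/w)))$ classes such that any $X,X'$ in the same class satisfy*

$$\ell(X,e^wT)\ge e^{-w}\ell(X',T)\qquad\text{for all }T\in[1,eU].\tag{8}$$

*Proof.* Starting at $S=1$, cover $[1,eU]$ by consecutive blocks $[S,Se^\Lambda]$, where

$$\Lambda=\max\big\{1,\ \min\{\delta^{-1/2},\ \ln(S/T_0),\ 1+\ln U\}\big\}.$$

Terms with a zero denominator are infinite. At most one block has $\Lambda=1+\ln U$, and $O(1+\sqrt\delta\ln U)$ blocks have $\Lambda\ge\delta^{-1/2}$. Each remaining block multiplies $1+\ln(S/T_0)$ by at least $3/2$. Hence there are $O(d)$ blocks.

Fix a block and a schedule. Rescale time so that $S=1$, and renumber the records so that the last one completed by $S$ has index 1. We describe a code of $O(w^{-1/2}\ln(2/w))$ bits that determines $t_i$ and $\ell_i$ within a factor $e^{O(w)}$, for all records $i\ge1$ completed by the end of the block.

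If $\Lambda$ is below a large constant, there are $O(1)$ such records, and all these values are $\Theta(1)$. We store their number and round each value to a multiple of $w$.

Otherwise, (4) gives a power of two $M=\Theta(\Lambda)$, independent of the schedule, such that $t_M>e^\Lambda$. We have $\delta\Lambda^2\le1$. If $T_0>0$, the original index of record 1 is at least $\Lambda/\ln R$, because $t_{i+1}\le rt_i$. So Lemma 2 applies to $[-n-m,M+n+m]$. On this interval $h_i$, $t_i/b^i$ and $\ell_i/b^i$ are $\Theta(1)$, and $\sum_i\nu_i=O(1/\Lambda)$.

Starting from $[0,M]$, bisect an interval $[u,v]$ whenever

$$v-u\ge2\qquad\text{and}\qquad(v-u)\sum_{i=u}^v\nu_i>w.$$

At depth $k$, at most $\min\{2^k,O(2^{-k}/w)\}$ intervals are bisected. The resulting tree therefore has $O(w^{-1/2})$ nodes. Call the endpoints of its leaves *knots*. The code consists of the tree and of the values $h_i$ and $\ell_i/b^i$, rounded to multiples of $w$, for all $i$ within distance $n+m$ of a knot.

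Let $i$ lie strictly inside a leaf $[u,v]$, so that $(v-u)\sum_{j=u}^v\nu_j\le w$. Run the walk of $P$ from $i$ until it leaves $(u,v)$, at a point $Y$. If $G(i,j)$ is the expected number of visits to $j$, then

$$h_i=\mathbb E[h_Y]+\sum_{u<j<v}G(i,j)\,(h_j-Ph_j).$$

The distance of the walk from $j$ is a submartingale. It gains $2nm/(n+m)\ge1$ in expectation after each visit to $j$, and never exceeds $v-u+n+m$. Thus $G(i,j)=O(v-u)$, and the sum above is $O(w)$. The law of $Y$ depends only on $i$, $u$ and $v$, and the code stores every possible $h_Y$. So the code determines $h_i$ within $O(w)$.

It also determines $t_i/b^i=h_i-h_{i-1}/b$ within $O(w)$ for $1\le i\le M$. At a knot, $\ell_i/b^i$ is stored. Elsewhere $\nu_i\le w$, so $\ell_i=t_{i+1}/r+O(wb^i)$ by Lemma 1 and (5). This completes the description of the code.

Replace $w$ by a small constant multiple, so that equal codes give agreement within a factor $e^w$. Put two schedules in the same class if their codes agree on all blocks. Given $T$, let $i$ be the last record of $X'$ completed by $T$, in the numbering of its block. Then $t_i\le e^wT$, and so $\ell(X,e^wT)\ge\ell_i\ge e^{-w}\ell(X',T)$. ∎

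### 4.2 Upper bound

We use the following guarantee for Hedge [Freund and Schapire, 1997]. With $M$ experts, losses in $[0,1]$ and a parameter $\eta\in(0,1/2]$, its expected total loss is at most $(1+\eta)L^*+\eta^{-1}\ln M$, where $L^*$ is the total loss of the best expert.

*Proof of the upper bound in Theorem 5.* We may assume $N\ge d$. Let $w_k=2^{-k}$, and let $K\ge0$ be least with $w_K\le\sqrt{d/N}$. Build a tree with root $\mathcal X$, whose nodes at level $k\le K$ are the classes of the common refinement of the partitions for $w_1,\dots,w_k$. By Lemma 6, level $k$ has $\exp(O(d\,w_k^{-2/3}))$ nodes.

For each node $v$ at level $k$, choose $X_v\in v$ and set $Z_v=e^{-2w_k}X_v\in\mathcal X$. If $k\ge1$, $X\in v$ and $0\le s\le w_k$, then (8) gives

$$\ell(Z_v,T)\ge e^{-3w_k}\ell(X,e^{w_k}T)\ge e^{-3w_k}\ell(e^{-s}X,T).$$

Hence, in every episode,

$$f(Z_v)\ge f(e^{-s}X)-3w_k.\tag{9}$$

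At the root, (9) is trivial.

The learner at a leaf $v$ always runs $Z_v$. The learner at an internal node $v$ of level $k$ applies Hedge to $Z_v$ and the learners of the children of $v$. An expert with expected payoff $y$ in the current round receives the loss $(f(Z_v)+3w_k-y)/4$. Every schedule run below $v$ has the form $e^{-s}X$ with $X\in v$ and $0\le s\le w_k$. By (9), the losses therefore lie in $[0,1]$.

The expert $Z_v$ has total loss at most $Nw_k$. After tuning $\eta$, the regret of the node against any of its $M$ experts is

$$O\big(\sqrt{Nw_k\ln M}+\ln M\big)=O\big(\sqrt{dN}\,w_k^{1/6}+d\,w_k^{-2/3}\big).$$

Given $X\in\mathcal X$, sum these bounds along the path to the leaf containing $X$, and apply (9) at that leaf. The regret of the root against $X$ is

$$O\big(\sqrt{dN}+d\,w_K^{-2/3}+Nw_K\big)=O(\sqrt{dN}).\qquad∎$$

With independent samples, the large tree is needed only in the analysis.

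**Corollary 7.** *Let $N\ge d$ and $\varepsilon=\sqrt{d/N}$. Suppose that $\hat X\in\mathcal X$ maximizes the average payoff on $N$ samples to within $\varepsilon$. Using $N$ further samples, one can choose among the $O(\log(2N))$ schedules $e^{-2w_k}\hat X$, $0\le k\le K$, so that the expected loss is $O(\varepsilon)$.*

*Proof.* Let $V=\sup_{\mathcal X}F$ and $\Delta(X)=V-\max_kF(e^{-2w_k}X)$. Fix $X^*$ with $F(X^*)\ge V-\varepsilon$. The learner above works for any nonempty subfamily of $\mathcal X$, and runs only the rescalings $e^{-2w_k}X$ of its members.

Apply it on the first sample to the subfamily $\{X:\Delta(X)\ge y\}$. In each round, its payoff minus that of $X^*$ has conditional mean at most $\varepsilon-y$. If $\hat X$ belongs to the subfamily, the regret bound makes the average of these differences at least $-O(\varepsilon)$. The Azuma–Hoeffding inequality gives $\Pr[\Delta(\hat X)\ge y]\le e^{-\Omega(Ny^2)}$ once $y$ exceeds a constant multiple of $\varepsilon$. Hence $\mathbb E\Delta(\hat X)=O(\varepsilon)$.

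Now apply the learner to the family $\{\hat X\}$ on the second sample. Its tree is a path, and it has regret $O(\sqrt{dN})$ against each rescaling. Return its schedule from a random round. ∎

### 4.3 Lower bound

We look for a distribution with $2^D$ optimal schedules, where $D=\Omega(d)$, and then perturb it.

**Lemma 8.** *Let $\mu$ be a finitely supported distribution on episodes. Suppose that the schedules $Z^\tau\in\mathcal X$, for $\tau\in\{-1,1\}^D$, all maximize $\mathbb E_\mu f$ over $\mathcal X$. Let $\xi_1,\dots,\xi_D$ be functions from episodes to $[-1,1]$, of mean zero, whose supports are disjoint and have probability $O(1/D)$ each. Suppose that*

$$\mathbb E_\mu\big[\xi_j\,(f(Z^\tau)-f(Z^{\tau'}))\big]\ge\kappa/D$$

*for a constant $\kappa>0$, whenever $\tau_j=1$ and $\tau'$ differs from $\tau$ only at $j$. Then $\mathcal E_N=\Omega(\min\{1,\sqrt{D/N}\})$.*

*Proof.* Let $V$ be the common maximum. For $\varepsilon\le1/2$, draw $\tau$ uniformly and sample from $\mu_\tau=(1+\varepsilon\sum_j\tau_j\xi_j)\mu$. The expected payoff of $X$ under $\mu_\tau$ is

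$$\mathbb E_\mu f(X)+\varepsilon\sum_j\tau_jG_j(X),\qquad G_j(X)=\mathbb E_\mu[\xi_jf(X)]=O(1/D).$$

On average over $\tau$, the schedule $Z^\tau$ earns at least $V+\varepsilon\kappa/2$.

For neighboring $\tau$ and $\tau'$, the Kullback–Leibler divergence between $\mu_\tau$ and $\mu_{\tau'}$ is $O(\varepsilon^2/D)$. By Pinsker's inequality, the laws of the samples are at total variation distance $O(\varepsilon\sqrt{N/D})$. Thus $\mathbb E[\tau_jG_j(\hat X)]=O(\varepsilon\sqrt{N/D}/D)$, and the learner earns at most $V+O(\varepsilon^2\sqrt{N/D})$. Take $\varepsilon=\min\{1/2,c\sqrt{D/N}\}$ for a small constant $c$. ∎

Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\psi(0)=1$. Fix $a\in(0,B-1)$ so small that $\sqrt x\,(1+a\psi(\ln x))$ is increasing and concave on $(0,\infty)$.

For $\eta\in(0,1)$, say that $X$ *meets* a demand $(T,y)$ if $\ell(X,T)\ge y$, and *nearly meets* it if $\ell(X,T)>e^{-\eta}y$. Consider the following finite list of demands:

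- the *guards* $(T,e^{-2\eta}T/r^*)$, for $T=e^{l\eta}$ and integers $|l|\le\eta^{-2}$;
- the two *tests* $(e^\eta\gamma,\ e^{-\eta}\gamma B/r^*)$, for $\gamma\in\{1,1+a\}$.

**Lemma 9.** *For some $\eta>0$ depending only on $n$ and $m$, no schedule nearly meets all these demands.*

*Proof.* Otherwise take such schedules $X_\eta$ with $\eta\to0$. For every problem and rational $T>0$, select a longest contract completed by $T$ in $X_\eta$. Along a diagonal subsequence, the processors and endpoints of all selected contracts converge. The guards ensure that the limits have positive length. If two limits overlap in their interiors on one processor, they come from the same contract for all small $\eta$, so they coincide. The limits thus form a schedule $X$.

The guards give $\ell(X,T)\ge T/r^*$ for rational $T$, hence for all $T$. By Proposition 3, some $X(\gamma)$ dominates $X$. The tests and the right-continuity of (3) imply that $X(\gamma)$ has ratio at most $r^*/B$ at both $1$ and $1+a$. Both times must then lie in $\gamma B^{\mathbb Z}$, contradicting $1<1+a<B$. ∎

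*Proof of the lower bound in Theorem 5.* Fix this $\eta$, and let $k$ be the number of demands. We will choose scales $S_1,\dots,S_D$ for which the scaled copies of the list occupy disjoint windows in $[1,U]$. A scaled demand $(T,y)$ defines an episode with time $T$ and quality

$$Q(x)=\min\{\eta,\max\{0,\eta+\ln(x/y)\}\}.$$

Let $\mu$ be uniform on these $kD$ episodes. By Lemma 9, no schedule earns more than $\eta(k-1)/k$.

Let $\gamma_j=1+a$ if $\tau_j=1$, and $\gamma_j=1$ otherwise. Suppose that the completion times and lengths of $Z^\tau$ relevant to window $j$ are within a factor $e^\eta$ of those of $S_jX(\gamma_j)$. Then $Z^\tau$ meets the guards and the test for $\gamma_j$. By Lemma 9, it earns nothing on the other test. Hence $Z^\tau$ is optimal for $\mu$. Let $\xi_j$ be $1$ on the test for $1+a$ in window $j$, $-1$ on the other test, and $0$ elsewhere. Lemma 8 then applies with $\kappa=2\eta/k$.

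It remains to construct such schedules in $\mathcal X$. We give one cyclic construction for each term of (1). Below, $C$ is a sufficiently large constant.

*First term.* Take $D=1$, $S_1=\sqrt U$ and $Z^\tau=S_1X(\gamma_1)$. The window fits in $[1,U]$ once $U\ge U_0$.

*Second term.* For $\delta>0$, let $\Lambda=\lceil C/\sqrt\delta\rceil$, $i_j=2j\Lambda$ and $S_j=B^{i_j}$. Use $t_i=B^ih(i)$ for $i\in\mathbb Z$, where

$$h(x)=1+a\sum_{j:\tau_j=1}\psi\Big(\frac{x-i_j}{\Lambda}\Big).$$

The times $t_i$ increase because $\Lambda$ is large. Since $pm'=(1-p)n'$, Taylor's formula gives

$$p\,h(i-m')+(1-p)h(i+n')-h(i)=O(\Lambda^{-2}).$$

The factor $1/(1+\delta)$ in (2) saves $\Omega(\delta)$, so (2) holds. The number of windows that fit is $\Omega(\sqrt\delta\ln U)-O(1)$.

*Third term.* For $T_0>0$, let $i_j=9^j\lceil C(1+\ln(1/T_0))\rceil$. Use $t_i=\gamma B^ih(i)$ for $i\ge1$, with contracts indexed by $i>m'$, where

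$$h(x)=\sqrt x\,\Big(1+a\sum_{j:\tau_j=1}\psi(\ln(x/i_j))\Big).$$

Choose $\gamma$ so that $t_{n'+m'}=T_0$; this choice does not depend on $\tau$. The summands have disjoint supports, so $h$ is increasing and concave. Jensen's inequality gives (2), even for $\delta=0$. Put $S_j=\gamma B^{i_j}\sqrt{i_j}$. Then $\ln S_j=\Theta(i_j)$, and the number of windows that fit is a constant fraction of the last term of (1), less $O(1)$.

In the last two constructions, the relative variation of $h$ within any bounded distance of $i_j$ tends to zero as $C$ grows. This gives the required agreement with $S_jX(\gamma_j)$. The best of the three constructions has $D=\Omega(d)$. ∎

**Corollary 10.** *Let $r\in[r^*,R]$, and allow all interruption times in $[1,\infty)$. If $r=r^*$ and $T_0=0$, then $\mathcal E_N=\Theta(N^{-1/2})$. In every other case, $\mathcal E_N=\Omega(1)$ for all $N$.*

*Proof.* In the first case, rounding the $g$ phases of Proposition 3 gives $O(w^{-g})$ classes that satisfy (8) for all $T$. The proof of the upper bound then applies unchanged. In every other case $d\to\infty$ as $U\to\infty$. The lower bounds follow from Theorem 5. ∎

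The construction above uses quality functions that resemble thresholds. In the original model of one problem and one processor, the linear profit is already as hard to learn.

**Theorem 11 (Appendix).** *Let $n=m=1$, $T_0=0$, $4\le r\le R$ and $U\ge2$. If every episode has payoff $\ell(X,T)/T$, then $\mathcal E_N$ and $\mathcal R_N/N$ are both*

$$\Theta\Big(\min\Big\{1,\sqrt{(1+\sqrt{r-4}\,\ln U)/N}\Big\}\Big).$$

## 5 Conclusion

For fixed numbers of problems and processors and bounded robustness, the single quantity (1) determines both the sample complexity and the regret of learning a robust schedule. The choice of $r$ thus governs the amount of data required, in addition to the usual balance between consistency and robustness.

We have not determined how the constants depend on $n$, $m$ and $R$, or whether a polynomial-time learner attains the optimal regret. It would also be interesting to treat star search, where an episode specifies a ray as well as a distance.

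## References

- K. Anand, R. Ge, A. Kumar and D. Panigrahi. A regression approach to learning-augmented online algorithms. *NeurIPS*, 2021.
- S. Angelopoulos, M. Bienkowski, C. Dürr and B. Simon. Contract scheduling with distributional and multiple advice. *IJCAI*, 2024.
- S. Angelopoulos, C. Dürr and S. Jin. Best-of-two-worlds analysis of online search. *STACS*, 2019.
- S. Angelopoulos and S. Kamali. Contract scheduling with predictions. *J. Artif. Intell. Res.*, 77:395–426, 2023.
- S. Angelopoulos and B. Simon. Learning-augmented online bidding in stochastic settings. arXiv:2510.25582, 2025.
- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.
- D. S. Bernstein, L. Finkelstein and S. Zilberstein. Contract algorithms and robots on rays: Unifying two scheduling problems. *IJCAI*, 2003.
- M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.
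- I. Diakonikolas, V. Kontonis, C. Tzamos, A. Vakilian and N. Zarifis. Learning online algorithms with distributional advice. *ICML*, 2021.
- A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Math. J.*, 14, 1947.
- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55:119–139, 1997.
- Guo et al. Are exponential schedules best on average? arXiv:2605.09781, 2026.
- Y. Han, Z. Zhou, A. Flores, E. Ordentlich and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
- M. Khodak, M.-F. Balcan, A. Talwalkar and S. Vassilvitskii. Learning predictions for algorithms with predictions. *NeurIPS*, 2022.
- A. López-Ortiz, S. Angelopoulos and A. Hamel. Optimal scheduling of contract algorithms for anytime problem-solving. *J. Artif. Intell. Res.*, 51:533–554, 2014.
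- S. J. Russell and S. Zilberstein. Composing real-time systems. *IJCAI*, 1991.
- I. Zaakour, M. Degryse, C. Dürr, V. Perchet and S. Angelopoulos. Harnessing randomization in learning-augmented contract scheduling. arXiv:2612.43210, 2026.
- S. Zilberstein, F. Charpillet and P. Chassaing. Optimal sequencing of contract algorithms. *Ann. Math. Artif. Intell.*, 39:1–18, 2003.

## Appendix

### A Omitted proofs

*Proof of Theorem 11.* The upper bound of Section 4.2 holds for every $U$. For the lower bound, we apply Lemma 8 with $D=1$ and with $D=\Omega(\sqrt\delta\ln U)-O(1)$.

The records of any $X\in\mathcal X$ satisfy $x_j\le t_j-t_{j-1}$ and $t_{j+1}\le rx_j$. Hence $t_{j+1}/t_j\le r(1-t_{j-1}/t_j)$. Iterating from arbitrarily far in the past gives $t_{j+1}/t_j\le\beta$, where $\beta\ge2$ is the larger root of $\beta^2=r(\beta-1)$. Put $\alpha=1-1/\beta=\beta/r$. For $t_j\le T<t_{j+1}$, define $\tilde\ell(T)=t_j-t_{j-1}$. Then

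$$\ell(X,T)\le\tilde\ell(T)\le\alpha t_j.$$

**One choice.** Let $\theta=1.1$. Give the times $1$ and $\theta$ probabilities $p_1$ and $p_2$, where $p_1(1-\theta/\beta)=p_2(1-1/\theta)$. The schedules with completion times $(\beta^i)$ and $(\theta\beta^i)$ are $r$-robust. Their payoff vectors are $(\alpha,\alpha/\theta)$ and $(\alpha\theta/\beta,\alpha)$, so they have equal expected payoff.

A schedule with no record in $(1,\theta]$ is dominated at both times by the first. For any other schedule, let $s$ be the last completion time of a record by time 1. The expected payoff is at most

$$p_1\alpha s+p_2\min\{\theta-s,\alpha\theta\}/\theta.$$

Since $p_1\alpha\le p_2/\theta$, this is largest at $s=\theta/\beta$, where it equals the payoff of the second schedule. Both schedules are therefore optimal. Lemma 8 applies with $\xi_1(\theta)=p_1$ and $\xi_1(1)=-p_2$.

**Many choices.** Let $\delta>0$, $q=r/2=2+2\delta$ and $\Lambda=4+\lceil\delta^{-1/2}\rceil$. Put $D=\lfloor\log_qU/(\Lambda+1)\rfloor$, which we may assume is positive, and $M=D(\Lambda+1)$. Divide $1,\dots,M$ into $D$ consecutive blocks. At position $l=0,\dots,\Lambda$ of a block, set

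$$\varphi_i=a\,l(l+1)(\Lambda-l)(\Lambda-l+1)/\Lambda^4\le a,$$

where $a\le0.05$ now denotes a sufficiently small constant. Set $\varphi_i=0$ outside the blocks. Define

$$\omega_i=\frac{(1-1/q)\varphi_i}{(1-1/q)^2-\varphi_i+2\varphi_{i-1}/q-\varphi_{i-2}/q^2}=(1+O(a))\frac{\varphi_i}{1-1/q}$$

and

$$\Phi(\ell)=\sum_{i=0}^M\frac{\ell(q^i)}{q^i}+\sum_{i=2}^M\omega_i\,\frac{\ell((1-\varphi_i)q^i)-\ell(q^{i-1})}{q^i}.$$

This is a nonnegative combination of profits $\ell(T)/T$ with $T\in[1,U]$, of total weight $\Theta(M)$. Normalizing the weights gives $\mu$.

For a binary sequence $z$, write $\bar\theta_i=1-\varphi_iz_i$ and

$$\Psi(z)=\alpha+\sum_{i=1}^M\Big(\bar\theta_i-\frac{\bar\theta_{i-1}}q\Big)+\sum_{i=2}^M\omega_iz_i\Big(\bar\theta_i-\frac{2\bar\theta_{i-1}}q+\frac{\bar\theta_{i-2}}{q^2}\Big).$$

*Step 1: every $X\in\mathcal X$ has $\Phi(\tilde\ell)\le\Psi(z)$ for some $z$.*

Let $\theta_iq^i$ be the last completion time of a record by time $q^i$. Set $z_i=1$ exactly when $\theta_i\le1-\varphi_i$, so that $u_i=\bar\theta_i-\theta_i\ge0$. Let $k_i$ count the records completed in $(q^{i-1},q^i]$. The quantity $\tilde\ell(q^i)/q^i-(\theta_i-\theta_{i-1}/q)$ is

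- zero, if $k_i=1$;
- equal to $-y_i$ with $y_i\ge\max\{u_{i-1}/q,\ 1/(rq)\}$, if $k_i\ge2$;
- at most $\alpha/q$, if $k_i=0$.

In the second case, we used that the penultimate record ends after $q^{i-1}$ and has length at least $q^{i-1}/r$. Note also that $\beta/q^2=4(\beta-1)^2/\beta^3\le16/27<0.6$, and hence $\alpha/q=\beta/(2q^2)<0.3$. Put

$$W=(1-1/q)\sum_{i=1}^Mu_i+\frac{u_M}q+\sum_{1\le i\le M:\ k_i\ge2}y_i.$$

Suppose $k_i=0$. Then $\theta_i\le1/2$, so $u_i\ge0.45$. Also $k_{i+1}\ne0$, because $\beta<q^2$. If $i<M$ and $k_{i+1}=1$, then $\theta_{i+1}<0.6$, and the terms for $u_i$ and $u_{i+1}$ contribute at least $0.4$ to $W$. Otherwise, the term for $u_i$ together with $y_{i+1}$ or $u_M/q$ contributes at least $u_i$. Distinct such indices use distinct terms, so their total gain is at most $3W/4$. Since $\tilde\ell(1)\le\alpha\theta_0$ and $\alpha\ge1/q$, we get

$$\sum_{i=0}^M\frac{\tilde\ell(q^i)}{q^i}\le\alpha+\sum_{i=1}^M\Big(\bar\theta_i-\frac{\bar\theta_{i-1}}q\Big)-\frac W4.$$

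Now consider the factor multiplying $\omega_i$ in $\Phi(\tilde\ell)$. If $k_i=k_{i-1}=1$, it equals $z_i(\theta_i-2\theta_{i-1}/q+\theta_{i-2}/q^2)$, and exceeds its counterpart in $\Psi$ by at most $u_{i-1}$. Otherwise the excess is at most 1. Each index with $k_i\ne1$ contributes $\Omega(1)$ to $W$. Therefore $\Phi(\tilde\ell)\le\Psi(z)-W/4+O(a)W\le\Psi(z)$.

*Step 2: $\Psi$ is maximized whenever $z$ is constant on each block.*

Let $V=\alpha+M(1-1/q)$. The choice of $\omega_i$ gives

$$\Psi(z)-V=-\frac2q\sum_i\omega_i\varphi_{i-1}z_i(1-z_{i-1})+\frac1{q^2}\sum_i\omega_i\varphi_{i-2}z_i(1-z_{i-2}).$$

This vanishes if $z$ is constant on each block, because $\varphi$ is zero at both ends of every block. In general,

$$z_i(1-z_{i-2})\le z_i(1-z_{i-1})+z_{i-1}(1-z_{i-2}).$$

Thus $\Psi(z)\le V$ follows from $\omega_i\varphi_{i-2}+\omega_{i+1}\varphi_{i-1}\le2q\,\omega_i\varphi_{i-1}$. As $2q\ge4$ and $a$ is small, it suffices to prove

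$$\varphi_i\varphi_{i-2}+\varphi_{i+1}\varphi_{i-1}\le3\varphi_i\varphi_{i-1}.$$

If $\varphi_i\varphi_{i-1}=0$, both sides vanish, since the zeros of $\varphi$ occur in runs of length at least two. Otherwise, the formula for $\varphi$ shows that $\varphi_{i-2}/\varphi_{i-1}$ and $\varphi_{i+1}/\varphi_i$ are each at most 2. At most one of them exceeds 1, because $\varphi$ is unimodal on a block. This proves the inequality.

*Step 3: these maximizers are realized by robust schedules.*

Given $\tau$, let $z=1$ on the blocks with $\tau_j=1$, and $z=0$ elsewhere. Let $Z^\tau$ run without idle time, with completion times $\bar\theta_iq^i$ for $i\ge0$ and $\beta^i$ for $i<0$. The condition $t_{i+1}\le r(t_i-t_{i-1})$ holds for $i\le0$ because $q\le\beta$. For $i\ge1$, it reads

$$q(\bar\theta_{i+1}-2\bar\theta_i+\bar\theta_{i-1})\le2\delta\,\bar\theta_{i-1}.$$

The left side is $O(a/\Lambda^2)=O(a\delta)$, so the condition holds for small $a$. The lengths of $Z^\tau$ increase, and its value of $\Phi$ is $\Psi(z)=V$. By Steps 1 and 2, every $Z^\tau$ is optimal for $\mu$.

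Finally, let $\xi_j$ be $1$ at the times $(1-\varphi_i)q^i$ with $i$ in block $j$ and $\varphi_i>0$. These times have total weight $\Theta(a\Lambda)$. At the times $q^i$ of the same block, give $\xi_j$ the common negative value, of size $O(a)$, that makes its mean zero. Set $\xi_j=0$ elsewhere.

Switching $\tau_j$ from $-1$ to $1$ raises the profit at each time of the first kind by $(1-1/q)^2-O(a)$. It changes the profit at each time of the second kind by $O(a)$. The expectation in Lemma 8 is therefore

$$\frac{\Omega(a\Lambda)-O(a^2\Lambda)}{\Theta(M)}=\Omega(1/D),$$

and the lemma completes the proof. ∎
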